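# A Calibrated Meta-learner with Optimal Nuisance Remainder for Heterogeneous Effects in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the auxiliary models cost when the Conditional Average Treatment Effect on the Treated (CATT) is learned under conditional parallel trends. The guarantee for the doubly robust learner of Lan, Chang, Dillon and Syrgkanis multiplies the total errors of a fitted trend and a fitted propensity. We keep their loss but replace the two fits by sequential forecasts that are calibrated against the CATT class. This removes the first-order effect of estimation error, even when one nuisance function cannot be learned at all. For every bounded convex CATT class, the resulting remainder matches a minimax lower bound up to a constant factor. The match holds for all approximation errors and complexities of the two nuisance classes, and uniformly as the share of treated units tends to zero. We derive explicit minimax rates for subgroup, Hölder and monotone effects.

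## 1 Introduction

Difference-in-Differences (DiD) designs identify treatment effects by comparing how outcomes change for treated and control units. When trends are parallel only given covariates $W$, estimation involves two nuisance functions, the control trend $g_0$ and the propensity $\pi_0$ (Sant'Anna & Zhao, 2020). Lan et al. (2025) gave a doubly robust (DR) loss for the CATT $\theta_0$ as a function of a subvector $X$ of $W$. Their main result, Theorem 3.6, builds on Foster & Syrgkanis (2023). It covers a class $\Theta$ that is convex or contains $\theta_0$, and an estimate $\hat\theta$ with excess risk $R_{n,\delta}^2$. With $c_0$ the overlap constant and $\theta_*$ the projection of $\theta_0$ on $\Theta$ among the treated, it states

$$
\|\hat\theta-\theta_*\|^2\le \frac{4R_{n,\delta}^2}{\mathbb P(D=1)}+\frac{2\,\mathrm{Rem}}{\mathbb P(D=1)^2c_0^2},\qquad
\mathrm{Rem}=\mathbb E\Big[\mathbb E\Big[(\hat g-g_0)\frac{\pi_0-\hat\pi}{1-\hat\pi}\,\Big|\,X\Big]^2\Big].\tag{1}
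$$

If the propensity model is poor, the estimation error of $\hat g$ enters (1) at first order.

For scalar targets, a product remainder is optimal when only the accuracy of the two fits is known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). It can be improved when the nuisance *classes* are available. Gu et al. (2026) removed the first-order estimation error by balancing, in the tradition of Athey et al. (2018) and Hirshberg & Wager (2021). In the partial linear model, Gu (2026) reduced the remainder to the product of the approximation errors plus the squared estimation error, and Hu & Simchi-Levi (2026) obtained the minimax risk with two different classes.

For function-valued targets, the improvements over the DR-learner (Kennedy, 2023) that we know of use specific nuisance structure. Examples are Hölder smoothness (Kennedy et al., 2024; Liu & Neykov, 2026) and a well-specified kernel model (Kim, 2026).

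In this paper, both the target class and the nuisance classes are generic. Suppose that about $m$ of the $n$ units are treated. Suppose also that the nuisance classes have $L_2$ approximation errors $a_g,a_r$ and, for now, a common log-cardinality $k$. Our learner satisfies

$$
\|\hat\theta-\theta_*\|\lesssim \varepsilon+\omega(a_g,a_r)+\omega\big(\sqrt{k/n},\sqrt{k/m}\big).
$$

Here $\varepsilon$ is the critical radius of $\Theta$. The modulus $\omega(u,v)$ measures how far a product of errors of sizes $u$ and $v$ can move the projection on $\Theta$. No term pairs an approximation error with an estimation error, and the learner does not need to know $a_g$ or $a_r$.

Theorem 3.5 gives the general bound, with unequal complexities. Theorem 4.1 shows that its remainder is unimprovable for each convex $\Theta$. The gain over (1) can be polynomial. For a Lipschitz CATT of one variable, we give a model in which $\mathrm{Rem}\gtrsim n^{-4/9}$ however the nuisances are fitted, while our squared error is $O(n^{-2/3})$.

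Several ideas are borrowed. The separation of approximation and estimation error, and the calibration of one nuisance against the class of the other, come from the scalar papers above. The forecasts use defensive forecasting (Vovk et al., 2005), with tests in the style of multicalibration (Hébert-Johnson et al., 2018). Fitting a nuisance with the target class in view also appears in van der Laan et al. (2024), and moduli of continuity in minimax theory go back to Donoho & Liu (1991). Our contribution is to calibrate both nuisances at once, uniformly over the target class, and to identify the exact remainder that results.

The results are statistical. We assume bounded outcomes, and we do not claim that the learner is computationally efficient.

## 2 Problem Statement

We observe $n$ i.i.d. units $O_t=(W_t,D_t,\Delta Y_t)$, $t=1,\dots,n$. Here $D$ indicates treatment in the second of two periods, and $\Delta Y=Y_1-Y_0$. For a subvector $X$ of $W$, the target is

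$$\theta_0(X)=\mathbb E[Y_1(1)-Y_1(0)\mid D=1,X].$$

Let $Q$ be the law of $X$ given $D=1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(Q)$, and $\|\cdot\|_1$ to $L_1(Q)$. On $\mathbb R^n$ we use $\langle x,y\rangle_n=n^{-1}\sum_tx_ty_t$, with norm $\|\cdot\|_n$ and distance $d_n$. Functions are identified with their sample values when convenient. Suprema and selections are assumed measurable.

### 2.1 Assumptions and Identification

Write $g_0(W)=\mathbb E[\Delta Y\mid D=0,W]$ and $\pi_0(W)=\mathbb P(D=1\mid W)$.

**Assumption 2.1** (Parallel Trends and No Anticipation). $\mathbb E[Y_1(0)-Y_0(0)\mid D,W]$ does not depend on $D$, and $\mathbb E[Y_0(1)-Y_0(0)\mid D=1,W]=0$.

Under this assumption, $\theta_0(X)=\mathbb E[\Delta Y-g_0(W)\mid D=1,X]$ (Lan et al., 2025, Proposition 2.3).

**Assumption 2.2** (Relative Overlap and Boundedness). For known $c\in(0,1/4]$ and $\rho\in[1/n,1]$,
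$$c\rho\le\pi_0(W)\le\min\{\rho/c,\,1-c\}.$$
Moreover, $|\Delta Y|\le2$, and $|\theta|\le1$ for all $\theta\in\Theta$.

The case $\rho=1$ is the usual overlap condition, and small $\rho$ describes rare treatment. We put $m=\rho n$. **Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $c$** unless stated otherwise. In particular, $Q$ and the law of $X$ have densities bounded by $c^{-2}$ with respect to each other.

We parametrize the propensity by the scaled odds $r_0=\pi_0/\{\rho(1-\pi_0)\}$. Then $\eta_0=(g_0,r_0)$ takes values in the box $\mathsf E=[-2,2]\times[0,c^{-2}]$, whose points we write as $\eta=(\eta^g,\eta^r)$. Set $\rho_g=1$, $\rho_r=\rho$ and $n_l=\rho_ln$ for $l\in\{g,r\}$.

## 3 Calibrated DR-Learner for CATT

The learner is given a trend class $\mathcal F_g$ with values in $[-2,2]$ and an odds class $\mathcal F_r$ with values in $[0,c^{-2}]$. Neither needs to be convex or correct. We say that they have *approximation errors* $a_g,a_r$ if there are $\bar f_l\in\mathcal F_l$ with $\mathbb E(\bar f_l-\eta_0^l)^2\le a_l^2$. Three definitions are needed to state the result.

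**Definition 3.1** (Dimension). A class $\mathcal F$ has dimension $k\ge1$ if, for every $n$ covariate values, there are subsets $\mathcal F^0,\mathcal F^1,\ldots\subset\mathcal F$ with
$$\log|\mathcal F^j|\le4^jk,\qquad \sup_{f\in\mathcal F}\sum_{j\ge0}2^jd_n(f,\mathcal F^j)\le\sqrt{k/n}.$$

One may take $k=1\vee\log|\mathcal F|$ for a finite class and $k\asymp V\log(en)$ for pseudo-dimension $V$. For uniform entropy $O(x^{-p})$ at scale $x$, with $p<2$, one may take $k$ of order $n^{p/(2+p)}$. In each case $\sqrt{k/n}$ is the usual regression rate. Let $k_g,k_r$ be dimensions of $\mathcal F_g,\mathcal F_r$.

**Definition 3.2** (Critical Radius). Let $\mathcal H=\{\lambda(\theta-\theta'):\theta,\theta'\in\Theta,\ \lambda\in[0,1]\}$ and $\mathcal H(x)=\{h\in\mathcal H:\|h\|\le x\}$. Let $G_t$ be independent standard normals. We call $\varepsilon$ a critical radius at level $\delta\in(0,1)$ if $m\varepsilon^2\ge\log(e/\delta)$ and
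$$\mathbb E\sup_{h\in\mathcal H(\varepsilon)}N^{-1/2}\sum_{t\le N}G_th(X_t)\le\sqrt m\,\varepsilon^2\quad\text{for all integers }N\in[m,n].$$

For $\rho=1$ this is the standard critical radius of least squares over $\Theta$. It plays the role of $R_{n,\delta}$ in (1).

**Definition 3.3** (Projection Modulus). For $u,v\ge0$ let
$$\mathcal B(u,v)=\{b:\ \|b\|_1\le uv,\ \ \|b\|\le u\wedge v,\ \ |b|\le1\}.$$
If $\Theta$ is convex and closed in $L_2(Q)$, with projection $\mathsf P$, define
$$\omega(u,v)=\sup\{\|\mathsf P(f+b)-\mathsf Pf\|:\ |f|\le2,\ b\in\mathcal B(u,v)\}.$$
For any $\Theta$, put $S(h;u,v)=\sup_{b\in\mathcal B(u,v)}\langle b,h\rangle$ and
$$\bar\omega(u,v)=\sup\{\|h\|:h\in\mathcal H,\ \|h\|^2\le S(h;u,v)\}.$$

Up to constants, $\mathcal B(u,v)$ consists of the products of two bounded errors with $L_2$ norms $u$ and $v$. The difference $h=\mathsf P(f+b)-\mathsf Pf$ satisfies $\|h\|^2\le\langle b,h\rangle$, so $\omega\le\bar\omega\le u\wedge v$.

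**Forecasts.** The learner sees all covariates first and then reads $(D_t,\Delta Y_t)$ one unit at a time. A *test* consists of a type $l\in\{g,r\}$, a weight $p>0$, and continuous functions $\phi_1,\dots,\phi_n:\mathsf E\to\mathbb R$, all determined by the covariates. We use a countable family whose weights sum to one and in which $\phi$ and $-\phi$ appear with the same type and weight.

Write $\mathrm{clip}_\tau$ for truncation to $[-\tau,\tau]$. Each test starts with capital $K_0=p$. For $t=1,\dots,n$:

1. Put $F_t^l(\eta)=\rho_l\sum_{\text{tests of type }l}K_{t-1}\,\mathrm{clip}_1(\phi_t(\eta))$. Choose $\eta_t\in\mathsf E$ such that
$$F_t(\eta_t)\cdot(\eta-\eta_t)\le0\quad\text{for all }\eta\in\mathsf E.\tag{2}$$
2. Read unit $t$ and form the residuals $\xi^g_t=(1-D_t)(\Delta Y_t-\eta^g_t)$ and $\xi^r_t=D_t/\rho-(1-D_t)\eta^r_t$.
3. Update each test by $K_t=K_{t-1}(1+x_t)$, where $x_t=\tfrac{c^2}2\rho_l\,\mathrm{clip}_1(\phi_t(\eta_t))\,\xi_t^l$.

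Let $e^l_t=\eta_t^l-\eta_0^l(W_t)$ and $q_t=1-\pi_0(W_t)$. We also write $\phi$ for the realized vector $(\phi_t(\eta_t))_t$.

**Lemma 3.4** (Calibration). *Under Assumption 2.2, a solution of (2) always exists. With probability at least $1-\delta$, every test satisfies*
$$|\langle\phi,qe^l\rangle_n|\lesssim\|\phi\|_n^2+\frac{\log(e/(p\delta))}{n_l}.$$

**Tests.** In this paragraph and in the upper-bound proofs, replace $k_l$ by $k_l\vee m\varepsilon^2$. Write $h^\tau=\mathrm{clip}_\tau(h)$, and let
$$H=\{h\in\mathcal H:\|h\|_n\le\varepsilon\},\qquad T=\{h^\tau,\ |h^\tau|:\ h\in H,\ \tau\ge0\}\subset\mathbb R^n.$$
Talagrand's functional is $\gamma_2(T)=\inf\sup_{h\in T}\sum_{j\ge0}2^{j/2}d_n(h,T_j)$. The infimum is over $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Fix sets $T_j$ that attain it within a factor of two.

For $i\in\{g,r\}$ and $j\ge0$, let $\Phi_{i,j}$ consist of the sequences
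$$\phi_t(\eta)=h_t\,(\eta^i-f(W_t)),\qquad h\in T_{\lfloor\log_2k_i\rfloor+2j},\quad f\in\mathcal F_i^j,$$
and let $\Phi_{i,-1}=\{0\}$. For each type $l$ and each integer $\nu\ge0$, we include:

- **(A)** $\pm2^{-\nu}(\eta^l-f(W_t))$ for $f\in\mathcal F_l^0$, with weight $2^{-\nu}/(40|\mathcal F_l^0|)$.
- **(B)** $\pm2^{j+\nu}\varepsilon^{-1}\sqrt{k_i/n_l}\,(\phi-\phi')$ for $i\in\{g,r\}$, $j\ge0$, $\phi\in\Phi_{i,j}$ and $\phi'\in\Phi_{i,j-1}$, with weight $2^{-j-\nu}/(40|\Phi_{i,j}||\Phi_{i,j-1}|)$.

Tests (A) keep each forecast accurate. Tests (B) make the error of one forecast nearly orthogonal to the deviation of the other from its class, in every direction relevant to $\Theta$.

**Loss.** We insert the forecasts in the loss of Lan et al. (2025):
$$\mathcal L_n(\theta)=\frac1m\sum_{t}\big\{D_t\theta(X_t)^2-2\widehat Y_t\,\theta(X_t)\big\},\qquad \widehat Y_t=\rho\,\xi_t^r\,(\Delta Y_t-\eta_t^g).$$
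The remainder is described by four pairs. With $k=k_g\wedge k_r$, let
$$\mathcal I=\Big\{(a_g,a_r),\ \Big(\sqrt{\tfrac kn},\sqrt{\tfrac km}\Big),\ \Big(a_g\wedge\sqrt{\tfrac{k_r}n},\sqrt{\tfrac{k_r}m}\Big),\ \Big(\sqrt{\tfrac{k_g}n},a_r\wedge\sqrt{\tfrac{k_g}m}\Big)\Big\},\qquad \Omega=\max_{(u,v)\in\mathcal I}\omega(u,v).$$
When $k_g=k_r$, the second pair dominates the last two.

**Theorem 3.5** (CATT Rates). *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon$ be a critical radius at level $\delta$. Let $\hat\theta\in\Theta$ be any estimate, and put $R^2=\mathcal L_n(\hat\theta)-\inf_\Theta\mathcal L_n$.*

*(a) If $\Theta$ is convex and closed and $\theta_*=\mathsf P\theta_0$, then with probability at least $1-\delta$,*
$$\|\hat\theta-\theta_*\|\lesssim R+\varepsilon+\Omega.$$

*(b) If $\Theta$ is arbitrary and $\theta_0\in\Theta$, the same holds with $\theta_*=\theta_0$ and with $\bar\omega$ in place of $\omega$.*

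**Remark 3.6** (Relation to the DR-learner). Take singleton classes $\{\hat g\}$ and $\{\hat r\}$, fitted on auxiliary data. Every test vanishes at $(\hat g(W_t),\hat r(W_t))$, so this point solves (2), and the learner becomes that of Lan et al. For this choice the proof also gives
$$\|\hat\theta-\theta_*\|^2\lesssim R^2+\varepsilon^2+\rho^{-2}\,\mathrm{Rem}.$$
The factor multiplying $\mathrm{Rem}$ in (1) is at least of order $\rho^{-4}$, because $c_0\le\mathbb P(D=1)$.

The quantity $\mathrm{Rem}$ is usually bounded through the $L_4$ errors of the fits. Our learner obeys a corresponding bound with the $L_4$ errors of the *best approximations*.

**Proposition 3.7** ($L_4$ Approximation Errors). *In Theorem 3.5(a), suppose that $\mathbb E(\bar f_l-\eta_0^l)^4\le A_l^4$ for some $\bar f_l\in\mathcal F_l$. Put $\sigma=\sqrt{(k_g\vee k_r)/m}$. With probability at least $1-\delta$,*
$$\|\hat\theta-\theta_*\|\lesssim R+\varepsilon+A_gA_r+\omega(\sigma,\sigma).$$

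## 4 Optimality of the Remainder

In this section $W=(X,V)$, where $V$ is uniform on $[0,1]$ and independent of $X$.

**Theorem 4.1** (Lower Bound for Every Convex Class). *Fix $n$, $\rho$, $Q$, a closed convex class $\Theta$ bounded by one, $a_g,a_r\ge0$ and $k_g,k_r\ge1$. There are finite classes with $\log|\mathcal F_l|\le k_l$ for which the following holds. For every estimator $\tilde\theta$, there is a law satisfying Assumptions 2.1 and 2.2, with $X\mid D=1\sim Q$ and approximation errors $a_g,a_r$, under which*
$$\mathbb P\big(\|\tilde\theta-\theta_*\|\ge\Omega/64\big)\ge1/4.$$

Thus $\Omega$ is the best remainder that can be guaranteed from the four nuisance parameters. Particular nuisance classes, such as linear ones, may allow smaller remainders. Like (1), the theorem permits $\theta_0\notin\Theta$. We do not claim that $\varepsilon$ is sharp for every $\Theta$, or that $\bar\omega$ is sharp for every nonconvex class.

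The next result shows that no choice of nuisance estimators lets (1) deliver our rate.

**Proposition 4.2** (Limit of the Product Remainder). *Let $\rho=1$, let $X$ be uniform on $[0,1]^d$, and let $k\le n$ be a positive integer. There is a class $\mathcal F_g$ of size $2^k$ for which the following holds. Let $\hat g$ (bounded) and $\hat\pi\in[0,1-c]$ be any estimators built from $n$ observations. Under some law satisfying Assumptions 2.1 and 2.2, with $g_0\in\mathcal F_g$ and $\theta_0=0$, we have $\mathrm{Rem}\gtrsim k/n$ with probability at least $1/64$.*

## 5 Examples

**Proposition 5.1** (Explicit Minimax Rates). *Let $Q$ be uniform and $\delta$ fixed. For $u,v\le1$, the following orders hold, with constants that may also depend on $\delta$, $s$ and $d$.*

| Class $\Theta$, bounded by one | $\varepsilon$ | $\omega(u,v)$ |
|---|---|---|
| Constant on $J\le m$ equally likely groups | $\sqrt{J/m}$ | $\min\{u,v,\sqrt J\,uv\}$ |
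| Unit Hölder ball on $[0,1]^d$, smoothness $s>d/2$ | $m^{-s/(2s+d)}$ | $\min\{u,v,(uv)^{(2s+d)/(2s+2d)}\}$ |
| Nondecreasing on $[0,1]$ | $m^{-1/3}$ | $\min\{u,v\}$ |

*In each case $\varepsilon+\Omega$ is the minimax rate in probability, in the worst case over nuisance classes of the given dimensions. This remains true when $\theta_0\in\Theta$ is imposed.*

Arguments of $\omega$ that exceed one may be replaced by one, since this does not change $\mathcal B(u,v)$.

**Example 5.2** (No propensity model). Let $g_0$ lie in a class of dimension $k\le n$, and let $\pi_0$ be restricted only by Assumption 2.2. For a Hölder CATT, the minimax squared error is of order
$$m^{-\frac{2s}{2s+d}}+\min\Big\{\frac kn,\ \Big(\frac k{\sqrt{nm}}\Big)^{\frac{2s+d}{s+d}}\Big\}.$$
For $m=n$ and $s=d=1$, the oracle rate $n^{-2/3}$ is attainable exactly when $k\lesssim n^{5/9}$. By Proposition 4.2, bound (1) can deliver it only when $k\lesssim n^{1/3}$. At $k\asymp n^{5/9}$, bound (1) gives no better than $n^{-4/9}$.

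**Example 5.3** (Subgroup effects). In the same model with $J$ groups, the minimax squared error is of order $J/m+\min\{k/n,\ Jk^2/(nm)\}$. The oracle rate therefore holds whenever $k\lesssim\sqrt n$, however few units are treated.

For $J=1$, $\rho=1$ and $k_g=k_r=k$, Theorem 3.5 gives the error $n^{-1/2}+a_ga_r+k/n$. This has the form of the rate of Gu (2026), and we claim no novelty for that case.

## Impact Statement

This work is theoretical. Its guarantees depend on parallel trends and overlap, which need separate justification in any application.

## References

- Athey, S., Imbens, G., and Wager, S. Approximate residual balancing. *JRSS B*, 2018.
- Balakrishnan, S., Kennedy, E., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. Preprint, 2023.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
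- Fan, K. Minimax theorems. *PNAS*, 1953.
- Foster, D. and Syrgkanis, V. Orthogonal statistical learning. *Ann. Statist.*, 2023.
- Gafni, E. and Bertsekas, D. Two-metric projection methods for constrained optimization. *SIAM J. Control Optim.*, 1984.
- Gu, Y. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.
- Gu, Y., Yin, Q., Cai, T., and Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration. *ICML*, 2018.
- Hirshberg, D. and Wager, S. Augmented minimax linear estimation. *Ann. Statist.*, 2021.
- Hu, H. and Simchi-Levi, D. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.
- Jin, J. and Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint, 2024.
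- Kennedy, E. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 2023.
- Kennedy, E., Balakrishnan, S., Robins, J., and Wasserman, L. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 2024.
- Kim, S.-J. Structure-adaptive estimation of heterogeneous treatment effects with kernel methods. arXiv:2602.18958, 2026.
- Lan, H., Chang, H., Dillon, E., and Syrgkanis, V. A meta-learner for heterogeneous effects in difference-in-differences. *ICML*, 2025. arXiv:2502.04699.
- Liu, S. and Neykov, M. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- Sant'Anna, P. and Zhao, J. Doubly robust difference-in-differences estimators. *J. Econometrics*, 2020.
- Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
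- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- van der Laan, L., Carone, M., and Luedtke, A. Combining T-learning and DR-learning. Preprint, 2024.
- van der Vaart, A. and Wellner, J. A local maximal inequality under uniform entropy. *Electron. J. Stat.*, 2011.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

## A Proofs

We write $P$ and $P_n$ for population and sample averages. The expectation $\mathbb E_t$ is conditional on all covariates and on units $1,\dots,t-1$. For $A\subset\mathbb R^n$, let $\mathbb W(A)=\mathbb E_G\sup_{h\in A}\langle G,h\rangle_n$. We define $\mathcal B_n$ and $S_n$ like $\mathcal B$ and $S$, but for vectors in $\mathbb R^n$ under the uniform measure. Both $S$ and $S_n$ are symmetric and nondecreasing in $(u,v)$.

A bound is *likely* if, for each fixed $M$, it holds with probability at least $1-\delta/M$ once its constant is large enough in terms of $M$ and $c$. We intersect only a bounded number of likely bounds.

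In the upper bounds we replace $k_l$ by $k_l\vee m\varepsilon^2$, $a_g$ by $a_g\vee\sqrt\rho\,\varepsilon$, and $a_r$ by $a_r\vee\varepsilon$. Any pair of $\mathcal I$ that changes has a coordinate at most $\varepsilon$ afterwards. Its moduli are then at most $\varepsilon$, so nothing is lost.

### A.1 Empirical Processes

Besides symmetrization, contraction and Bernstein's inequality, we use three standard facts.

**(F1)** For bounded $A\subset\mathbb R^n$, $\gamma_2(A)\asymp\sqrt n\,\mathbb W(A)$. Suppose $0\in A$ and a process $(Z_h)$ with $Z_0=0$ has sub-Gaussian increments for the metric $d_n/\sqrt n$. Then, with probability at least $1-2e^{-x}$, $\sup_A|Z_h|\lesssim\mathbb W(A)+\sup_A\|h\|_n\sqrt{x/n}$ (Talagrand, 2014, Chapter 2).

**(F2)** Suppose $|f|\le M$ and $Pf^2\le v^2$ over a class. Then $Z=\sup|(P_n-P)f|$ satisfies $Z\lesssim\mathbb EZ+v\sqrt{x/n}+Mx/n$ with probability at least $1-e^{-x}$ (Boucheron et al., 2013, Theorem 12.5).

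**(F3)** For a class $A\ni0$ bounded by $2$, the variable $n\mathbb W(A)/2$ is self-bounding. Hence $\mathbb W(A)\lesssim\mathbb E\mathbb W(A)+x/n$ with probability at least $1-e^{-x}$ (ibid., Theorem 6.12).

**Lemma A.1** (Clipping). *For bounded symmetric $A\subset\mathbb R^n$, $\mathbb W(\{h^\tau,|h^\tau|:h\in A,\ \tau\ge0\})\lesssim\mathbb W(A)$.*

*Proof.* For $\tau\le\tau'$ we have $\|h^{\tau'}-h^\tau\|_n^2\le\|h^{\tau'}\|_n^2-\|h^\tau\|_n^2$. So $N$ of its points cover the curve $\tau\mapsto h^\tau$ at radius $\|h\|_n/\sqrt N$.

Let $(A_j)$ be nearly optimal for $\gamma_2(A)$. Put $A_0'=\{0\}$, and let $A'_{j+1}$ contain $2^{2^j}$ such points for each member of $A_j$. Clipping is a contraction, so
$$d_n(h^\tau,A'_{j+1})\le d_n(h,A_j)+2^{-2^{j-1}}\sup_A\|\cdot\|_n.$$
Thus $\gamma_2(\{h^\tau\})\lesssim\gamma_2(A)+\sup_A\|\cdot\|_n\lesssim\sqrt n\,\mathbb W(A)$. Now apply (F1), and note that taking absolute values does not increase $\mathbb W$. ∎

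**Lemma A.2** (Localization). *The following bounds are likely.*

*(a) Fix $\kappa>0$ and $\Gamma\in\{1,D/\rho\}$. Fix $\psi(O,z)$ that is $C$-Lipschitz in $z\in[-2,2]$, with $\psi(O,0)=0$. For all $h\in\mathcal H$,*
$$|(P_n-P)\,\Gamma\psi(O,h(X))|\le\kappa\|h\|^2+C_\kappa\varepsilon^2.$$

*(b) $H\subset C\mathcal H(\varepsilon)$ and $\mathcal H(\varepsilon)\subset CH$. Moreover, $\mathbb W(H)\lesssim\sqrt\rho\,\varepsilon^2$, $\mathbb W(DH)\lesssim\rho\varepsilon^2$ and $\gamma_2(T)\lesssim\sqrt m\,\varepsilon^2$.*

*(c) $S_n(h;u,v)\lesssim S(h;u,v)+\varepsilon^2$ for all $h\in\mathcal H(\varepsilon)$ and $u,v>0$.*

*Proof.* Definition 3.2 with $N=n$ gives $\mathbb E\mathbb W(\mathcal H(\varepsilon))\le\sqrt\rho\,\varepsilon^2$. The function $w(N)=\mathbb E\sup_{\mathcal H(\varepsilon)}\sum_{t\le N}G_th(X_t)$ is nondecreasing and subadditive. Hence
$$w(N)\le(1+N/m)\,w(\lceil m\rceil)\lesssim(m+N)\varepsilon^2.$$
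Couple $D_t\le B_t$, where the $B_t$ are i.i.d. Bernoulli$(1\wedge\rho/c)$ and independent of the covariates. Setting coordinates to zero does not increase $\mathbb W$. Therefore $\mathbb E\mathbb W(D\mathcal H(\varepsilon))\le n^{-1}\mathbb Ew(\sum_tB_t)\lesssim\rho\varepsilon^2$.

(a) We have $\mathcal H(2^j\varepsilon)\subset2^j\mathcal H(\varepsilon)$. By symmetrization and contraction, the expected supremum over this set is $\lesssim2^j\varepsilon^2$. The functions are bounded by $C/\rho$ and have second moments $\lesssim4^j\varepsilon^2/\rho$. Apply (F2) with $x=C(j+1)m\varepsilon^2$. Simultaneously for all $j\ge0$, the supremum is at most
$$C(j+1)2^j\varepsilon^2\le\kappa4^{j-1}\varepsilon^2+C_\kappa\varepsilon^2.$$
For a given $h$, use the least $j\ge0$ with $\|h\|\le2^j\varepsilon$.

(b) The inclusions follow from (a) with $\Gamma=1$, $\psi=z^2$ and $\kappa=c^2/2$. The rest follows from (F3), Lemma A.1 and (F1).

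(c) Since $(|h|-\tau)_+=|h|-|h^\tau|$, Lemma A.1 and (F2) make the following bound likely:
$$\sup_{h\in\mathcal H(\varepsilon),\,\tau\ge0}(P_n-P)(|h|-\tau)_+\lesssim\varepsilon^2.$$
Let $S_P$ be defined like $S$, with the law of $X$ in place of $Q$. Then $S_P\lesssim S$. Lagrange duality applies because $b=0$ is strictly feasible, and it gives
$$S_P(h;u,v)=\inf_{\lambda,\mu\ge0}\big\{\lambda uv+\mu(u\wedge v)^2+P\varphi_{\lambda,\mu}(|h|)\big\},\qquad\varphi_{\lambda,\mu}(z)=\max_{0\le b\le1}(zb-\lambda b-\mu b^2).$$
The same formula holds for $S_n$ with $P_n$. Each $\varphi_{\lambda,\mu}$ is convex, vanishes at zero and has slopes in $[0,1]$. It is therefore a sub-probability mixture of the functions $(z-\tau)_+$. Hence $S_n\le S_P+C\varepsilon^2$. ∎

### A.2 Calibration

*Proof of Lemma 3.4.* Since $\rho_l|\xi_t^l|\le c^{-2}$, we have $|x_t|\le1/2$. The capitals are thus positive and summable, and $F_t$ is continuous. By Brouwer's theorem, the map $\eta\mapsto\mathrm{proj}_{\mathsf E}(\eta+F_t(\eta))$ has a fixed point, and any fixed point satisfies (2).

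Direct calculation gives $\mathbb E_t\xi_t^l=-q_te_t^l$ and $\mathbb E_t(\xi_t^l)^2\lesssim1/\rho_l$. By (2), the total capital changes in conditional mean by
$$\tfrac{c^2}2\,q_t\,F_t(\eta_t)\cdot(\eta_0(W_t)-\eta_t)\le0.$$
So $\mathbb E\sum_{\text{tests}}K_n\le1$.

Next, $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. It follows that
$$K_n'=p\prod_t\frac{\exp(\mathbb E_tx_t-2\mathbb E_tx_t^2)}{1+x_t}$$
has mean at most $p$. By Markov's inequality, with probability at least $1-\delta$, every test has $K_n\le2/\delta$ and $K_n'\le2/\delta$. Multiplying the two bounds gives
$$\sum_t\mathbb E_tx_t\le2\sum_t\mathbb E_tx_t^2+2\log\frac2{p\delta}.$$
The left side equals $-\frac{c^2}2n_l\langle\mathrm{clip}_1\phi,qe^l\rangle_n$, and $\sum_t\mathbb E_tx_t^2\lesssim n_l\|\phi\|_n^2$. Removing the clip costs $C\|\phi\|_n^2$, because $|\phi-\mathrm{clip}_1\phi|\le\phi^2$ and $qe^l$ is bounded. Apply this to $\phi$ and $-\phi$. ∎

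**Lemma A.3** (Accuracy). *Put $\alpha^l=\bar f_l-\eta_0^l$ and $u_l=a_l\vee\sqrt{k_l/n_l}$. It is likely that $\|\alpha^l\|_n\lesssim a_l$ and $\|e^l\|_n\lesssim u_l$.*

*Proof.* Bernstein's inequality gives $\|\alpha^l\|_n^2\lesssim a_l^2+\log(e/\delta)/n\lesssim a_l^2$.

Choose $f\in\mathcal F_l^0$ within $\sqrt{k_l/n}$ of $\bar f_l$, and let $U_t=\eta_t^l-f(W_t)$. Then $\|e^l-U\|_n\lesssim u_l$. Since $q\ge c$, the tests (A) give
$$c\|U\|_n^2-Cu_l\|U\|_n\le\langle U,qe^l\rangle_n\le C2^{-\nu}\|U\|_n^2+C2^\nu(k_l+\nu)/n_l.$$
Take $\nu$ to be a constant with $C2^{-\nu}\le c/2$. Then $\|U\|_n\lesssim u_l$. ∎

**Lemma A.4** (Uniform Orthogonality). *The following is likely. For all $i,l\in\{g,r\}$, $h\in T$ and $f\in\mathcal F_i$, with $U_t=\eta^i_t-f(W_t)$ and $\sigma=\sqrt{k_i/n_l}$,*
$$|\langle hU,qe^l\rangle_n|\lesssim\varepsilon^2+\sigma\|hU\|_n+\sigma\sqrt{k_i/n}\,\|h\|_\infty.\tag{3}$$

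*Proof.* Let $\psi=\phi-\phi'$ with $\phi\in\Phi_{i,j}$ and $\phi'\in\Phi_{i,j-1}$. Then $\|\psi\|_n\lesssim\varepsilon$. Also $\log|\Phi_{i,j}|\le2\cdot4^jk_i$ and $\log(e/\delta)\le k_i$. The tests (B), with $\lambda=2^{j+\nu}\sigma/\varepsilon$, therefore give
$$|\langle\psi,qe^l\rangle_n|\lesssim\lambda\|\psi\|_n^2+\frac{4^j\sigma^2}\lambda+\frac\nu{n_l\lambda}.$$
The last term is at most $2^{-j}\varepsilon/\sqrt{k_in_l}\le2^{-j}\varepsilon^2$. If $\psi\ne0$, choose $\nu\ge0$ with $2^\nu\asymp\varepsilon/\|\psi\|_n$. In all cases,
$$|\langle\psi,qe^l\rangle_n|\lesssim2^j\sigma\|\psi\|_n+2^{-j}\varepsilon^2.\tag{4}$$

Let $h_j$ be nearest to $h$ in $T_{\lfloor\log_2k_i\rfloor+2j}$, and let $f_j$ be nearest to $f$ in $\mathcal F_i^j$. Put $\phi^j=h_j(\eta^i-f_j)$ and $\phi^{-1}=0$. Then
$$\|\phi^j-hU\|_n\le C\|h_j-h\|_n+\|h\|_\infty\|f_j-f\|_n\to0.$$
Sum (4) over $\psi=\phi^j-\phi^{j-1}$. This bounds the left side of (3) by a constant times
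$$\varepsilon^2+\sigma\|hU\|_n+\sigma\sum_j2^j\|h_j-h\|_n+\sigma\|h\|_\infty\sum_j2^j\|f_j-f\|_n.$$
The third term is $\lesssim\gamma_2(T)/\sqrt{n_l}\lesssim\varepsilon^2$ by Lemma A.2(b). Definition 3.1 bounds the fourth. ∎

### A.3 Losses

Put $Z_t=(\widehat Y_t-D_t\theta_0(X_t))/\rho$ and $\Lambda(h)=\langle h,Z\rangle_n$. Up to a term that does not depend on $\theta$,
$$\mathcal L_n(\theta)=P_n\tfrac D\rho(\theta-\theta_0)^2-2\Lambda(\theta).\tag{5}$$
Let $z_t=q_te^g_te^r_t$ and $\bar\rho=\mathbb P(D=1)/\rho\in[c,1/c]$.

**Lemma A.5** (Noise). *It is likely that $\sup_{h\in H}|\Lambda(h)-\langle h,z\rangle_n|\lesssim\varepsilon^2$.*

*Proof.* Let $g_1(W)=\mathbb E[\Delta Y\mid D=1,W]$. Using $\pi_0/\rho=(1-\pi_0)r_0$, we find
$$\mathbb E_tZ_t=\mu(W_t)+z_t,\qquad\mu=\tfrac{\pi_0}\rho(g_1-g_0-\theta_0).$$
The function $\mu$ is bounded, and $\mathbb E[\mu\mid X]=0$ by identification. Lemma A.2(a,b) gives $\sup_H|\langle h,\mu\rangle_n|\lesssim\varepsilon^2$.

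It remains to treat $N_t=Z_t-\mathbb E_tZ_t$. Draw independent copies $(D_t',\Delta Y_t')$ given $W_t$, and compute $Z_t'$ from them with the *same* forecasts $\eta_t$. Given the original data, the average $n^{-1}\sum_th_t(Z_t'-\mathbb E_tZ_t)$ is centered. Its variance is $\lesssim\|h\|_n^2/m\le\varepsilon^4$. For $x\ge C\varepsilon^2$, Chebyshev's inequality therefore gives
$$\mathbb P\big(\sup_H|\langle h,N\rangle_n|>2x\big)\le2\,\mathbb P\big(\sup_H|\langle h,Z-Z'\rangle_n|>x\big).$$

Condition on the covariates and on each unordered pair formed by an observation and its copy. Then $Z_t-Z_t'$ is a fair sign times a predictable variable. Its size is at most $Cw_t$, where $w_t=1+(D_t+D_t')/\rho$ is now fixed. Azuma's inequality and (F1) give the likely bound
$$\sup_H|\langle h,Z-Z'\rangle_n|\lesssim\mathbb W(wH)+\sup_H\|wh\|_n\sqrt{\log(e/\delta)/n}.$$
Lemma A.2(a,b), applied to both samples, gives $\mathbb W(wH)\lesssim\varepsilon^2$ and $\sup_H\|wh\|_n^2\lesssim\varepsilon^2/\rho$. The right side is thus $\lesssim\varepsilon^2$. ∎

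**Lemma A.6** (Bias). *It is likely that, for all $h\in H$,*
$$|\langle h,z\rangle_n|\lesssim\varepsilon^2+\sum_{(u,v)\in\mathcal I}S_n(h;u,v).$$

*Proof.* Let $\{i,l\}=\{g,r\}$, $\sigma=\sqrt{k_i/n_l}$ and $U=\eta^i-\bar f_i$. By Lemma A.3, $\|U\|_n\lesssim u_i$. We first show that
$$|\langle h,z\rangle_n|\lesssim\varepsilon^2+S_n(h;a_i,u_l)+S_n(h;u_i,\sigma).\tag{6}$$
Write $z=q\alpha^ie^l+qUe^l$. By Lemma A.3 and Cauchy–Schwarz, the first summand lies in $C\mathcal B_n(a_i,u_l)$. For the second summand, split $h=h^\tau+(h-h^\tau)$ and note that $\sqrt{k_i/n}\le u_i\wedge\sigma$.

*Case $u_i\le\sigma$.* By (3), $h^\tau$ contributes $\lesssim\varepsilon^2+\tau u_i\sigma$. The vector $qUe^l$ is bounded and has norm $\lesssim u_i$. So $h-h^\tau$ contributes at most a constant times
$$M(\tau)=\sup\{\langle(|h|-\tau)_+,b\rangle_n:\ |b|\le1,\ \|b\|_n\le u_i\}.$$
Duality for the $L_1$ constraint gives $\inf_{\tau\ge0}\{\tau u_i\sigma+M(\tau)\}=S_n(h;u_i,\sigma)$. This proves (6).

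*Case $u_i>\sigma$.* The $L_2$ constraint in $\mathcal B_n(\sigma,\sigma)$ is redundant. Linear programming duality then provides $\tau\ge0$ with
$$\tau\sigma^2+P_n(|h|-\tau)_+=S_n(h;\sigma,\sigma).\tag{7}$$
This is at most $S_n(h;u_i,\sigma)$. By (3) and (7), it remains to bound $\sigma\|h^\tau U\|_n$.

If $\|h^\tau U\|_n\le\sigma\tau$, then (7) bounds it. Otherwise, set $b=\sigma h^\tau U^2/\|h^\tau U\|_n$. We have
$$P_n|b|\le\sigma\|U\|_n,\qquad\|b\|_n\le\sigma\|U\|_\infty,\qquad|b|\le\|U\|_\infty^2.$$
So $b\in C\mathcal B_n(u_i,\sigma)$. Since $\langle h,b\rangle_n\ge\sigma\|h^\tau U\|_n$, bound (6) follows.

*Choice of $i$.* Record a pair $(u,v)$, trend coordinate first, as $(nu^2,mv^2)$. Put $y_l=n_la_l^2$. In these coordinates, $\mathcal I$ consists of
$$(y_g,y_r),\qquad(k,k),\qquad(y_g\wedge k_r,\,k_r),\qquad(k_g,\,y_r\wedge k_g).$$
By symmetry, assume $k_g\le k_r$.

- If $y_g\le k_r$, take $i=g$. The pairs in (6) are $(y_g,\,y_r\vee k_r)$ and $(y_g\vee k_g,\,k_g)$.
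- If $y_g>k_r$, take $i=r$. The pairs in (6) are $(y_g,y_r)$ and $(k_r,\,y_r\vee k_r)$.

Whichever way the maxima are attained, each of these pairs is coordinatewise at most a member of $\mathcal I$. ∎

**Lemma A.7** (Second Stage). *Let $\Theta$ be convex and closed. On a likely event, the following holds for every $b\in L_2(Q)$ and $\varepsilon'\ge\varepsilon$. If*
$$\sup_{h\in\mathcal H(\varepsilon)}\{\Lambda(h)-\bar\rho\langle b,h\rangle\}\lesssim\varepsilon\varepsilon',\tag{8}$$
*then $\|\hat\theta-\theta_*\|\lesssim R+\varepsilon'+\|\mathsf P(\theta_0+b)-\theta_*\|$.*

*Proof.* Lemma A.2(a) gives, for all $\theta\in\Theta$,
$$\big|(P_n-P)\tfrac D\rho\{(\theta-\theta_0)^2-(\theta_*-\theta_0)^2\}\big|\le\tfrac c4\|\theta-\theta_*\|^2+C\varepsilon^2.\tag{9}$$
Let $\theta_b=\mathsf P(\theta_0+b)$ and $h=\hat\theta-\theta_b$. Rescaling in (8) gives $\Lambda(h)-\bar\rho\langle b,h\rangle\lesssim\varepsilon'(\varepsilon+\|h\|)$. The projection inequality gives
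$$\|\hat\theta-\theta_0\|^2-\|\theta_b-\theta_0\|^2-2\langle b,h\rangle\ge\|h\|^2.$$
Combine these two bounds with (5), and apply (9) at $\hat\theta$ and at $\theta_b$:
$$R^2\ge\mathcal L_n(\hat\theta)-\mathcal L_n(\theta_b)\ge\tfrac c2\|h\|^2-C\varepsilon'(\varepsilon+\|h\|)-c\|\theta_b-\theta_*\|^2-C\varepsilon^2.$$
Solve for $\|h\|$ and use the triangle inequality. ∎

### A.4 Rates

We need a known scaling property of projections (Gafni & Bertsekas, 1984), and include its short proof.

**Lemma A.8.** *Let $\lambda\in(0,1]$ and $f_\lambda=\mathsf Pf+\lambda(f-\mathsf Pf)$. Then $\mathsf Pf_\lambda=\mathsf Pf$ and*
$$\|\mathsf P(f_\lambda+\lambda b)-\mathsf Pf_\lambda\|\ge\lambda\|\mathsf P(f+b)-\mathsf Pf\|.$$
*Consequently, if $M\ge1$, $|f|\le M$ and $b\in M\mathcal B(u,v)$, then $\|\mathsf P(f+b)-\mathsf Pf\|\le M\omega(u,v)$.*

*Proof.* The first identity follows from the variational characterization of $\mathsf P$. Translate so that $\mathsf Pf=0$. Let $y=f+b$, $p=\mathsf Py$ and $p'=\mathsf P(\lambda y)$.

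Adding $\lambda\langle y-p,p'-p\rangle\le0$ and $\langle\lambda y-p',p-p'\rangle\le0$ gives $\langle p'-\lambda p,p'-p\rangle\le0$. By Cauchy–Schwarz, $(\|p'\|-\lambda\|p\|)(\|p'\|-\|p\|)\le0$. Hence $\|p'\|\ge\lambda\|p\|$.

For the last claim take $\lambda=1/M$, so that $|f_\lambda|\le2$. ∎

*Proof of Theorem 3.5.* By Lemmas A.5, A.6 and A.2(b,c), it is likely that
$$|\Lambda(h)|\le C\varepsilon^2+C\sum_{\mathcal I}S(h;u,v)\quad\text{for all }h\in\mathcal H(\varepsilon).\tag{10}$$

(a) Let $\mathcal K=(C/\bar\rho)\sum_{\mathcal I}\mathcal B(u,v)$. This is a convex and weakly compact subset of $L_2(Q)$. Bound (10) gives
$$\sup_{h\in\mathcal H(\varepsilon)}\min_{b\in\mathcal K}\{\Lambda(h)-\bar\rho\langle b,h\rangle\}\le C\varepsilon^2.$$
The set $\mathcal H(\varepsilon)$ is convex. The objective is affine in each variable and weakly continuous in $b$. The minimax theorem of Fan (1953) therefore lets us exchange the supremum and the minimum. So a single $b\in\mathcal K$ satisfies (8) with $\varepsilon'=\varepsilon$.

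Add the four bounded summands of $b$ to $\theta_0$ one at a time. Lemma A.8 gives $\|\mathsf P(\theta_0+b)-\theta_*\|\lesssim\Omega$, and Lemma A.7 finishes the proof.

(b) Let $h=\hat\theta-\theta_0$. Bound (9) does not use convexity. Together with (5) and a rescaling of (10), it gives
$$\|h\|^2\lesssim R^2+\varepsilon^2+\max_{\mathcal I}S(h;u,v).$$
So either $\|h\|\lesssim R+\varepsilon$, or $\|h\|^2\le CS(h;u,v)$ for some pair, with $C\ge1$. In the second case $h/C\in\mathcal H$ and $\|h/C\|^2\le S(h/C;u,v)$. Hence $\|h\|\le C\bar\omega(u,v)$. ∎

*Proof of Remark 3.6.* Given the auxiliary data, the $Z_t$ are i.i.d. Each is a bounded variable plus $D_t/\rho$ times a bounded variable. Lemma A.2(a) then gives (8) with $\varepsilon'=\varepsilon$ and
$$b=\frac{\mathbb E[(\hat g-g_0)(\hat\pi-\pi_0)/(1-\hat\pi)\mid X]}{\mathbb P(D=1\mid X)},\qquad\|b\|^2\lesssim\rho^{-2}\,\mathrm{Rem}.$$
In the convex case, use Lemma A.7 and the fact that $\mathsf P$ is $1$-Lipschitz. In the well-specified case, use (5), (9) and Cauchy–Schwarz. ∎

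*Proof of Proposition 3.7.* Split $\alpha^l=\beta^l+\zeta^l$, where $\beta^l=\alpha^l\mathbf 1\{|\alpha^l|\le A_l/\sqrt\varepsilon\}$. By Markov's inequality, $P(\zeta^l\ne0)\le\varepsilon^2$. By Bernstein's inequality, it is likely that $P_n(\beta^l)^4\lesssim A_l^4$ and $\|\zeta^l\|_n\lesssim\varepsilon$.

Fix $h\in H$, and choose $\tau$ as in (7) for the present $\sigma$. Put $w=|h^\tau|$, $|x|_w^2=P_n(wx^2)$ and $E^2=\varepsilon^2+\sigma^2\tau$. For $U=e^i-\alpha^i$, we have $\sigma\|wU\|_n\le E|U|_w$. Also $P_n(w|\zeta^i|)\lesssim\varepsilon^2$, and hence $|\zeta^i|_w\lesssim\varepsilon$.

Expand $e^i=U+\beta^i+\zeta^i$ and apply (3). For $\tilde h\in\{h^\tau,w\}$ and all $i,l$,
$$|\langle\tilde h,qe^ie^l\rangle_n|\lesssim E^2+E\big(|e^i|_w+|\beta^i|_w\big)+|\beta^i|_w|e^l|_w.$$
Taking $\tilde h=w$ and $l=i$ gives $|e^i|_w\lesssim E+|\beta^i|_w$.

Now take $\tilde h=h^\tau$ and $l\ne i$, ordered so that $|\beta^i|_w\le|\beta^l|_w$. This gives $|\langle h^\tau,z\rangle_n|\lesssim E^2+|\beta^g|_w|\beta^r|_w$. By Cauchy–Schwarz, $|\beta^l|_w^2\lesssim\varepsilon A_l^2$. With (7),
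$$|\langle h,z\rangle_n|\lesssim\varepsilon(\varepsilon+A_gA_r)+S_n(h;\sigma,\sigma).$$
Repeat the proof of Theorem 3.5(a) with this bound in place of Lemma A.6 and with $\varepsilon'=\varepsilon+A_gA_r$. ∎

### A.5 Lower Bounds

The first construction is a mixture argument in the manner of Robins et al. (2009). Each observed law below is compatible with Assumption 2.1. To see this, set both potential outcomes in period $0$ to zero, and give $Y_1(0)$ the control distribution of $\Delta Y$ given $W$ in both groups.

*Proof of Theorem 4.1.* Assume $\Omega>0$, and let $(u,v)\in\mathcal I$ attain it. Choose $|f|\le2$ and $b\in\mathcal B(u,v)$ with $\|\mathsf P(f+b)-\mathsf Pf\|\ge\Omega/2$. Let $\mu=f_{1/16}$ as in Lemma A.8. Then $|\mu|\le2$ and
$$\|\mathsf P(\mu+b/16)-\mathsf P\mu\|\ge\Omega/32.\tag{11}$$

*Factorization.* If $u\le v$, put $\beta_0=\min\{1,\sqrt{|b|v/u}\}$ and $\alpha_0=b/\beta_0$, with $0/0=0$. Then $\alpha_0^2=\max\{b^2,|b|u/v\}$. If $u>v$, exchange the roles. In both cases,
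$$b=\alpha_0\beta_0,\qquad|\alpha_0|,|\beta_0|\le1,\qquad\|\alpha_0\|^2\le2u^2,\qquad\|\beta_0\|^2\le2v^2.$$
Set $\alpha=-(2-\rho)\alpha_0/8$, $\beta=\beta_0/4$ and $\beta'=\rho\beta/(2-\rho)$.

*The laws.* Let $X\sim Q$, $\Delta Y\in\{\pm2\}$ and $\mathbb E[\Delta Y\mid D=1,W]=\mu(X)$. Under $P^\circ$, the propensity is $\rho/2$ and the trend is $0$. The CATT is then $\mu$, and the scaled odds are $r^\circ=1/(2-\rho)$.

Let $\sigma_1(V),\dots,\sigma_N(V)$ be the Rademacher functions. Under $P_j$, the propensity and trend are
$$\pi_j=\tfrac\rho2(1+\beta\sigma_j),\qquad g_j=\alpha(\sigma_j+\beta').$$
Assumption 2.2 holds. Since $\mathbb P(D=1\mid X)=\rho/2$, the treated law of $X$ is $Q$. The CATT is $\mu-\alpha(\beta+\beta')=\mu+b/16$.

The scaled odds are $r_j=r^\circ(1+\beta\sigma_j)/(1-\beta'\sigma_j)$. We have $|g_j|\le\frac5{16}|\alpha_0|$ and $|r_j-r^\circ|\le\frac23|\beta_0|$. Their $L_2$ norms are thus at most $u$ and $v$, respectively.

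*Indistinguishability.* We have $(1-\beta'\sigma_j)g_j=\alpha(1-\beta'^2)\sigma_j$. It follows that $dP_j/dP^\circ=1+\sigma_j\zeta$, where
$$\zeta=D\beta+(1-D)\{-\beta'+\Delta Y\alpha(1-\beta'^2)/4\}.$$
Under $P^\circ$, the variable $\zeta$ is independent of $V$, and
$$n\,\mathbb E\zeta^2\le m\|\beta\|^2+n\|\alpha\|^2/4\le x/4,\qquad x:=nu^2\vee mv^2.$$
The $\sigma_j$ are centered and orthonormal. Hence
$$\chi^2\Big(\frac1N\sum_jP_j^{\otimes n},\,(P^\circ)^{\otimes n}\Big)=\frac{(1+\mathbb E\zeta^2)^n-1}N\le\frac{e^{x/4}-1}N.$$

*The classes.* Start from $\mathcal F_g=\{0\}$ and $\mathcal F_r=\{r^\circ\}$. For the first pair of $\mathcal I$, keep these classes and take $N\ge e^{x/4}$.

For the second, third and fourth pairs, $x$ equals $k_g\wedge k_r$, $k_r$ and $k_g$, respectively. Take $N=\lfloor e^x\rfloor-1$, which is at least $\max\{1,e^{x/4}-1\}$. Enlarge the classes as follows.

- For the second pair, add all $g_j$ and all $r_j$.
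- For the third pair, where $u\le a_g$, add only the $r_j$.
- For the fourth pair, where $v\le a_r$, add only the $g_j$.

In every case the size and approximation constraints hold, and $\chi^2\le1$. The total variation distance is therefore at most $1/2$. Le Cam's argument and (11) give the claim. ∎

*Proof of Proposition 4.2.* Cut $[0,1]^d$ along its first coordinate into $k$ equal thick slabs, and also into $2nk$ equal thin slabs. Let $\lambda=\frac14\sqrt{k/n}$. Let $\mathcal F_g$ consist of the functions equal to $\pm\lambda$ on each thick slab.

Draw $g_0$ uniformly from $\mathcal F_g$. Independently on each thin slab, draw $\pi_0$ uniformly from $\{1/4,3/4\}$. Let $\Delta Y\in\{\pm2\}$ have mean $g_0(X)$ in both groups, so that $\theta_0=0$.

Fix $x$, and let $b(x)$ be the inner conditional expectation in $\mathrm{Rem}$. It is affine in $\pi_0(x)$, with slope $w\{\tilde g-g_0(x)\}$. Here
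$$w=\mathbb E[(1-\hat\pi)^{-1}\mid X=x]\ge1,\qquad\tilde g=w^{-1}\mathbb E[\hat g/(1-\hat\pi)\mid X=x]$$
are functions of the data alone.

With probability at least $1/4$, the thin slab of $x$ contains no observation and its thick slab contains at most $4n/k$. Condition on such covariates, on $\pi_0$ outside that thin slab, and on $g_0$ outside that thick slab. The two values of $g_0(x)$ then give data laws with Kullback–Leibler divergence at most $4n\lambda^2/k=1/4$. So $|\tilde g-g_0(x)|\ge\lambda$ with conditional probability at least $1/4$.

Moreover, $\pi_0(x)$ is conditionally independent of the data and of $g_0$. At least one of its two values gives $|b(x)|\ge|\tilde g-g_0(x)|/4$. Hence $\mathbb P(|b(x)|\ge\lambda/4)\ge1/32$.

By Fubini's theorem, with probability at least $1/64$ the set $\{|b|\ge\lambda/4\}$ has measure at least $1/64$. On this event $\mathrm{Rem}\gtrsim k/n$. Some law in the support of the prior attains at least this probability. ∎

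### A.6 Examples

*Proof of Proposition 5.1.* For groups, Cauchy–Schwarz bounds the expectation in Definition 3.2 by $C\varepsilon\sqrt J$. The other two classes have uniform entropy $O(x^{-p})$, with $p=d/s$ and $p=1$. The local maximal inequality bounds the expectation by $C(\varepsilon^{1-p/2}+\varepsilon^{-p}N^{-1/2})$ (van der Vaart & Wellner, 2011). This gives the stated radii.

For the upper bounds on $\omega$, use $\omega\le u\wedge v$ together with $\|h\|^2\le\langle b,h\rangle\le uv\|h\|_\infty$. For groups, $\|h\|_\infty\le\sqrt J\|h\|$. On a Hölder ball, $\|h\|_\infty\lesssim\|h\|^{2s/(2s+d)}$.

For the lower bounds on $\omega$, take $f=0$ and $b\in\Theta\cap\mathcal B(u,v)$, so that $\omega\ge\|b\|$. Write $y=u\wedge v$.

- *Groups.* If $Jy^2\le1$, let $b$ equal $\min\{Juv,\sqrt Jy\}$ on one group and zero elsewhere. Otherwise, let $b$ be the indicator of $\lfloor Jy^2\rfloor$ groups.
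- *Hölder.* Let $b$ be a smooth bump of width $w$, with height a small multiple of $w^s$. Choose $w$ so that $w^{s+d/2}$ equals the tabulated value.
- *Monotone.* Let $b$ be the indicator of $[1-y^2,1]$.

With these choices, the CATTs in the proof of Theorem 4.1 are $0$ and $b/16$, and both lie in $\Theta$. The lower bound of order $\Omega$ therefore holds in the well-specified model.

Finally, all the classes in that proof contain the trend $0$ and the odds $r^\circ$. With these nuisances, the problem is binary-response regression over $\Theta$ on the treated units, whose number is at most $m$ with probability at least $1/2$. The classical hypercube lower bounds for this problem (Tsybakov, 2009, Chapter 2) have the tabulated order $\varepsilon$. Theorem 3.5 gives the matching upper bound. ∎
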